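# Closing the Loop in a Large Call Center: The Max-Product Rule and the Need for Memory

Claude

*Autonomous unpublished manuscript*

This paper studies closed-loop routing in the call center model of Bassamboo, Harrison and Zeevi (2006), with exponential service and patience times and bounded, random, time-varying arrival rates. Their method, based on linear programming (LP), estimates the arrival rates and otherwise runs open loop. We ask whether its limiting cost can be attained by a rule that looks only at the number of callers of each class. There is a canonical candidate: serve as many callers as possible, and maximize the *product* of their penalty-times-speed indices. With LP staffing, this rule is asymptotically optimal if there are two classes, or if speeds depend only on the pool, or (barring ties) only on the class.

Our main result is that in general no headcount rule is asymptotically optimal. For every $a>1$ we construct a call center, with all service rates equal to $1$ or $a$, in which every such rule is asymptotically suboptimal from an empty start, whatever the staffing. The rules covered are continuous, or have switching surfaces on which neighboring allocations are mixed.

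A short memory of arrivals removes the obstruction. Let $N$ be the scale of the pools and $\kappa$ the scale of the number of service times in the planning period. Suppose the arrival rates satisfy a Hölder condition of order $\alpha\le1/2$ and an anticoncentration condition. Then, in every network, a nonpreemptive version of the rule has scaled cost within order $1/N+\kappa^{-2\alpha}$ of the LP value, up to logarithms. Open-loop tracking can lose order $N^{-1/2}$ when $\kappa\gg\sqrt N$.

*Subject classifications:* call centers; skills-based routing; state feedback; fluid limits; doubly stochastic arrivals; instability; performance bounds.

## 1. Introduction

This paper is about what a call center must know of its demand in order to route calls well. With one pool of agents, a priority rule that ignores the arrival rates is asymptotically optimal. With several pools, the known general methods estimate the rates, solve a control problem that takes them as data, or maintain virtual queues driven by past arrivals. It is natural to hope for a simpler rule that plays the part of the $c\mu$ rule.

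Bassamboo, Harrison and Zeevi (2006), hereafter BHZ, give a reason for that hope. In their parameter regime the system equilibrates instantly, so the arrival rates determine the state. If the state also determines the rates, then their LP-based policy could be run in closed loop with no estimation at all. BHZ also suggest, in their §6, that any finer notion of optimality will require closed-loop control. We take up both points. Our contributions are as follows.

(1) We invert the map from rates to states. In every network, the assignment that maximizes the product of the indices $p_i\mu_j$ solves the LP for the arrival rates that the state implies (Theorem 1). Any optimal headcount rule must agree with this *max-product rule* on open sets of nondegenerate, fully loaded states whose implied rates are possible (Proposition 2).

(2) We prove that the rule attains the LP value when there are at most two classes, when service rates depend only on the pool, or when they depend only on the class and the indices are distinct (Theorem 2).

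(3) We prove that there is *no* asymptotically optimal headcount rule in general (Theorem 3). An arbitrarily small joint dependence of speed on class and pool is enough, in a sufficiently long line network. The theorem covers rules that are continuous on a dense set and mix neighboring allocations elsewhere. The rule may be designed with full knowledge of the data and of the demand distribution.

(4) We clip the state to a narrow band around a running estimate before applying the rule, and obtain a nonpreemptive policy. Under regularity conditions on the arrival rates, its scaled cost is within order $1/N+\kappa^{-2\alpha}$ of the LP value, up to logarithms, in every network (Theorem 4). If the rates cross the LP's breakpoints finitely often in expectation and LP staffing is positive, the same bound holds relative to the best staffing and nonanticipating control (Proposition 3). In a two-class example, open-loop policies lose order $N^{-1/2}$ when $\kappa\gg\sqrt N$ (Proposition 4).

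**Existing Approaches and Related Work.** State-feedback rules have been proved optimal under special structure. Mandelbaum and Stolyar (2004) treat a fixed number of servers in heavy traffic, Gurvich and Whitt (2009) treat pool-dependent rates, and Atar et al. (2010) treat one overloaded pool. For general networks with constant arrival rates, Stolyar and Tezcan (2011) attain the LP value to first order by means of virtual queues. Ata and Kasikaralar (2026) compute policies numerically from given arrival rates.

The closest negative result is that of Stolyar and Yudovina (2013), who show that one natural load-balancing rule can be locally unstable on a tree. Theorem 3 concerns all headcount rules at once, and the equilibrium in our example is locally stable.

Bassamboo et al. (2010) discovered, for one class and a time-constant random rate, that uncertainty makes the fluid model unexpectedly accurate. Theorem 4 uses their idea that near-critical rates are rare. It allows arbitrary skill graphs and unobserved time-varying rates, for which BHZ prove only that the relative error vanishes.

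Several other tools are borrowed. Taking logarithms to relate flows with gains to ordinary flows is classical (Truemper 1977). The triangular structure of tree dynamics underlies the priority rule of Stolyar and Yudovina (2012). Following a preemptive target without preemption is an idea used by Atar et al. (2004). We also use the averaging method of Kurtz (1992), the oscillation of a delayed relay (Tsypkin 1984), and a dyadic summation in the manner of Young (1936).

Section 2 gives the model, §3 the max-product rule, and §4 the main results. Section 5 concludes. The main proofs are in Appendix A and the auxiliary ones in Appendix B.

## 2. Problem Formulation

There are $m$ classes, $r$ pools and $n$ activities. In activity $j$, pool $k(j)$ serves class $i(j)$ at exponential rate $\mu_j>0$. The activities are the edges of a bipartite *skill graph*. A waiting class $i$ caller abandons at rate $\gamma_i>0$, at penalty $p_i>0$. Put
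$$B_{ij}=1\{i=i(j)\},\quad R_{ij}=\mu_jB_{ij},\quad A_{kj}=1\{k=k(j)\},\quad \Gamma=\operatorname{diag}(\gamma_i).$$
Let $\underline\mu$ and $\bar\mu$ be the least and greatest of all the $\mu_j$ and $\gamma_i$.

**The Parameter Regime.** Let $\Lambda$ be a continuous random process on $[0,T]$ with values in $[0,K]^m$. In the $\kappa$th system, arrivals are doubly stochastic Poisson with rate $f(\kappa)\Lambda(t)$. The service rates, abandonment rates and personnel cost vector $c>0$ are multiplied by $\kappa$. The system starts empty. Write
$$N=f(\kappa)/\kappa,\qquad \ell=\log f(\kappa).$$
As in BHZ, assume $(\log\kappa)/N\to0$, so that $\ell/N\to0$.

We use the time variable $s=\kappa t\in[0,\kappa T]$ and put $\lambda(s)=\Lambda(s/\kappa)$. Let $z(s)$, $x(s)$ and $q(s)=z(s)-Bx(s)\ge0$ be the headcounts, activity levels and queue lengths, each divided by $N$. With staffing vector $b^\kappa$, we require $x\ge0$ and $Ax\le b^\kappa/N$.

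**Control Formulation and Objective.** All controls are nonanticipating. That is, arrivals, completions and abandonments have intensities $N\lambda_i$, $N\mu_jx_j$ and $N\gamma_iq_i$ in a filtration to which the control is adapted. The filtration contains all of $\Lambda$ at time zero, although the policies we propose do not use that information. Thus
$$z(s)=\int_0^s(\lambda-d)\,dt+M(s),\qquad d=Rx+\Gamma q,\tag{1}$$
where $M$ is a martingale. Expected total cost, divided by $f(\kappa)$, is
$$J^\kappa=\frac{c\cdot b^\kappa}{N}+\frac1\kappa\,\mathbb E\int_0^{\kappa T}p\cdot\Gamma q(s)\,ds.$$
The LP of BHZ and its dual are
$$\begin{aligned}\pi(\lambda,b)&=\min\{p\cdot(\lambda-Rx):Rx\le\lambda,\ Ax\le b,\ x\ge0\}\\&=\max\{w\cdot\lambda-y\cdot b:w\le p,\ y\ge0,\ R^\top w\le A^\top y\}.\end{aligned}\tag{2}$$
Let $\varphi(b)=c\cdot b+\mathbb E\int_0^T\pi(\Lambda(t),b)\,dt$, the staffing objective of Harrison and Zeevi (2005). BHZ (Theorems 1 and 3) prove that $\liminf J^\kappa\ge\min\varphi$ always, and that their tracking policy attains this bound. So a sequence of policies is asymptotically optimal exactly when $J^\kappa\to\min\varphi$.

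Unless stated otherwise, $b^\kappa/N\to b$. Put $P(z)=\{x\ge0:Bx\le z,\ Ax\le b\}$.

**Definition 1.** A *headcount rule* for $b$ is a continuous map $\chi$, defined on a dense subset of $\mathbb R_+^m$, with $\chi(z)\in P(z)$. For any $z\in\mathbb R^m_+$, let $[\chi](z)$ be the convex hull of the limit points of $\chi(z')$ as $z'\to z$. A sequence of controls *follows* $\chi$ if
$$\sup_{s\le\kappa T}\operatorname{dist}\big((z(s),x(s)),\operatorname{graph}[\chi]\big)\to0\quad\text{in probability.}$$

**Discussion.** The graph of $[\chi]$ is closed, and $[\chi](z)=\{\chi(z)\}$ on the domain of $\chi$. The definition covers preemptive priority rules, queue-ratio rules, and switching-surface rules that mix adjacent allocations on the surface. It permits randomization and safety stocks of size $o(N)$. It also covers any nonpreemptive policy whose allocation collapses to such a function of the headcounts.

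## 3. The Max-Product Rule

**Definition 2.** The *max-product rule* $\xi(z)$ is the lexicographic maximizer over $P(z)$ of
$$\Big(\sum_jx_j,\ \ \sum_jx_j\log(p_{i(j)}\mu_j),\ \ x_1,\dots,x_n\Big).\tag{3}$$

The last $n$ entries only break ties. The departure rate under this rule is
$$D(z)=R\xi(z)+\Gamma\big(z-B\xi(z)\big).$$
We regard $D(z)$ as the arrival rate implied by the state $z$.

**Cells and Prices.** Problem (3) is a transportation problem. Each of its bases is a spanning forest $F$ of the skill graph with one root in each tree. The root is the class whose queue, or the pool whose idleness, is basic.

Call $F$ optimal if no pivot direction improves (3); this property does not depend on $z$. The *cell* $C_F$ of an optimal basis is the set of $z$ for which it is feasible. We retain only full-dimensional cells.

The *prices* $(w,y)$ of $F$ are defined by $w_i=p_i$ at class roots, $y_k=0$ at pool roots, and $y_{k(j)}=\mu_jw_{i(j)}$ on edges. Define the *waste*
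$$W_F(z,x)=(p-w)\cdot\Gamma q+y\cdot(b-Ax)+(A^\top y-R^\top w)\cdot x.$$
Expanding gives, for all $\lambda$, $z$ and $x$,
$$p\cdot\Gamma q=(w\cdot\lambda-y\cdot b)+w\cdot(d-\lambda)+W_F(z,x).\tag{4}$$

**Theorem 1.** *For every network and every $b\ge0$:*

(i) *The cells cover $\mathbb R_+^m$, and $\xi$ is continuous and affine on each cell. On each cell the Jacobian of $D$ is triangular in some order of the classes, with diagonal entries in $[\underline\mu,\bar\mu]$.*

(ii) *If $z\in C_F$, then $\xi(z)$ and the prices of $F$ are optimal primal and dual solutions of (2) for $\lambda=D(z)$.*

(iii) *$D$ is a Lipschitz bijection of $\mathbb R_+^m$ with a Lipschitz inverse $\zeta$.*

Thus $\lambda\mapsto\xi(\zeta(\lambda))$ is an explicit Lipschitz selection of LP solutions, of the kind whose existence BHZ establish. Also, $W_F\ge0$ for $x\in P(z)$, and $W_F(z,\xi(z))=0$ on $C_F$.

Fix an order of the cells, and let $F(\lambda)$ be the first that contains $\zeta(\lambda)$. Let $\mathcal H$ be the finite union of the hyperplanes that contain a facet of some $D(C_F)$. Then $F(\cdot)$ is locally constant off $\mathcal H$.

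**Qualitative Insight.** To see why a product appears, take two classes and two pools, with $z=b=p=(1,1)$. Let class 1 have speeds $(10,4)$ at the two pools, and class 2 have speeds $(4,1)$. The assignment with the larger sum of indices, $10+1$, yields throughput $(10,1)$. This wastes capacity, since $(11,1.2)$ is feasible. The other assignment has the larger product and is efficient.

**Limiting Dynamics.** Let $S$ be an independent uniform time in $[0,\kappa T]$. We call the law of $\lambda(S)$, which does not depend on $\kappa$, the *demand distribution*.

**Proposition 1.** *For any controls, the laws of $(\lambda(S),z(S),x(S))$ are tight. Every subsequential limit $\nu$ has compact support. For almost every $\lambda$, its conditional law $\nu_\lambda$ satisfies*
$$\int\nabla h(z)\cdot(\lambda-d)\,d\nu_\lambda=0\quad\text{for all smooth }h,\tag{5}$$
$$\int p\cdot\Gamma q\,d\nu_\lambda=\pi(\lambda,b)+\int W_F\,d\nu_\lambda\quad\text{whenever }\zeta(\lambda)\in C_F.\tag{6}$$
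*Along the subsequence, $J^\kappa\to\varphi(b)+T\int W_{F(\lambda)}\,d\nu\ge\varphi(b)$. If the controls follow $\chi$, then $x\in[\chi](z)$ $\nu$-almost surely.*

## 4. Main Results

### 4.1. The Only Candidate, and Cases Where It Succeeds

Call a cell *strict* if all its roots are classes, $w_i<p_i$ at all other classes, and $y_{k(j)}>\mu_jw_{i(j)}$ for all activities outside the forest. For generic data, every cell whose roots are all classes is strict.

**Proposition 2.** *Suppose that controls follow $\chi$ and that $J^\kappa\to\varphi(b)$ along a subsequence. Let $O$ be an open set covered by strict cells, with $D(O)$ inside the support of the demand distribution. Then $[\chi](z)=\{\xi(z)\}$ for all $z\in O$.*

**Theorem 2.** *Controls that follow $\xi$ satisfy $J^\kappa\to\varphi(b)$ in each of these cases:*

(a) *service rates depend only on the class, and the indices $p_i\mu_i$ are distinct;*

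(b) *service rates depend only on the pool;*

(c) *$m\le2$.*

*In particular, they are asymptotically optimal when $b$ minimizes $\varphi$.*

### 4.2. Headcounts Do Not Suffice in General

**Theorem 3.** *For every $a>1$ there is a call center with the following properties. Its skill graph is a path, every pool has two skills, all service rates are $1$ or $a$, and all abandonment rates are $1$. The arrival rate vector is constant in time and uniformly distributed on a cube. For every $b\ge0$, every headcount rule $\chi$ for $b$, and every sequence of controls that follows $\chi$,*
$$\liminf_{\kappa\to\infty}J^\kappa>\min\varphi.$$

The mechanism is a delayed response. When the pool at one end of the path is congested, the LP calls for help from the pool at the other end. That help passes through many classes, each of which amplifies and delays it. It arrives too late and in excess, is withdrawn, and the cycle repeats.

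A gentler response would damp the cycle. But Proposition 2 forbids it, because each state visited is also the correct equilibrium for some other arrival rate.

### 4.3. A Nonpreemptive Policy with a Short Memory

Fix $\alpha\in(0,1/2]$ and put
$$\sigma=N^{-1/2}+\kappa^{-\alpha},\qquad\delta=\ell^3\sigma.$$

**Definition 3 (Governed Rule).** Staff with $b^\kappa=\lceil Nb\rceil$. At each integer time $s\ge1$, let $\hat\lambda$ be the vector of arrivals in $(s-1,s]$ divided by $N$. Set $\bar z=\zeta(\hat\lambda)$ until the next integer time, with $\bar z=0$ initially. Let $\tilde z_i$ be the point of $[\bar z_i-\delta,\bar z_i+\delta]$ nearest to $z_i$. Start a service in activity $j$ whenever

- pool $k(j)$ has an idle agent,
- class $i(j)$ has a waiting caller, and
- $x_j+1/N\le\xi_j(\tilde z)$.

Conflicts are resolved in a fixed order. Services are never interrupted.

We assume that, for some constant $K_1$ and all $t\in[0,T]$ and $h,u>0$,
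$$\mathbb P\Big(\sup_{|t'-t|\le h}|\Lambda(t')-\Lambda(t)|>uh^\alpha\Big)\le K_1e^{-u/K_1},\tag{7}$$
$$\int_0^T\mathbb P\big(\operatorname{dist}(\Lambda(t),\mathcal H)\le u\big)\,dt\le K_1u.\tag{8}$$
Condition (7) holds with $\alpha=1/2$ for uniformly Lipschitz paths and for diffusions with bounded coefficients. Condition (8) holds if $\Lambda(t)$ has a density bounded uniformly in $t$.

**Theorem 4.** *For every network and every $b\ge0$, under (7) and (8) the governed rule satisfies*
$$|J^\kappa-\varphi(b)|\le C\ell^7\Big(\frac1N+\frac1{\kappa^{2\alpha}}\Big)$$
*for all large $\kappa$, where $C$ does not depend on $\kappa$.*

The estimate $\hat\lambda$ has error of order $\sigma$, but the cost is accurate to order $\sigma^2$, up to logarithms. The next two results compare this with other policies.

**Proposition 3.** *Suppose that $b>0$ minimizes $\varphi$, that (8) holds, and that the expected number of times $t$ with $\Lambda(t)\in\mathcal H$ is finite. Then every staffing vector and every nonanticipating control satisfy $J^\kappa\ge\varphi(b)-C/\kappa$.*

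Call a policy *open loop* if it plans an allocation from $\Lambda$ and past arrivals, and reduces it only for lack of callers. The preemptive tracking policies of BHZ are of this kind.

**Proposition 4.** *Let $m=2$, $r=1$, $b=1$, $b^\kappa=\lceil N\rceil$ and $p=(2,1)$, with all service and abandonment rates equal to $1$. Let $\Lambda$ be constant in time and uniform on $[1/4,1/2]\times[1,2]$. There are $c_0,C>0$ such that, for large $\kappa$, every open-loop policy satisfies*
$$J^\kappa\ge\varphi(b)+c_0N^{-1/2}-C/\kappa.$$

For example, let $f(\kappa)=\kappa^2$, as in the numerical study of BHZ. In the system of Proposition 4, open-loop policies lose at least order $N^{-1/2}$, while the governed rule loses $O(N^{-1}\log^7N)$.

## 5. Concluding Remarks

Arrival rates and equilibrium states determine one another, but out of equilibrium the state cannot stand in for the rates. Remembering the arrivals of about one service time is enough to repair this.

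Theorem 3 has limits. Its network is long, its pool sizes and penalties vary widely, and it uses the empty initial state of the BHZ model. The gap may depend on the rule. The theorem does not cover policies that treat the current assignment of agents as additional state, or that store information in the low-order digits of the headcounts. We do not know the least number of classes for which it holds; by Theorem 2 this is at least three. We have not tried to optimize the power of $\ell$ in Theorem 4.

## Appendix A. Proofs of the Main Results

Throughout, $\kappa$ is large, and $C$ and $c_0$ are positive constants that do not depend on $\kappa$ and may change between lines. Put $\psi(h)=\sqrt{\ell h/N}+\ell/N$. The lemmas are proved in Appendix B.

**Lemma 1.** *Under any control, $\mathbb E[|z(s)|^2\mid\Lambda]\le C$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Cf(\kappa)^{-2}$ on which the following hold. First, $\sup_s|z(s)|\le C$. Second, each compensated counting process, divided by $N$, changes by at most $C\psi(h)$ over every interval of length $h$.*

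**Proof of Theorem 1.**

*Step 1.* For $\epsilon>0$ put $\mu_j^\epsilon=\mu_j\exp(\epsilon^j)$. Consider maximizing over $P(z)$ the function
$$\sum_jx_j\log\frac{p_{i(j)}\mu_j^\epsilon}{\epsilon}=\log\frac1\epsilon\sum_jx_j+\sum_jx_j\log(p_{i(j)}\mu_j)+\sum_j\epsilon^jx_j.$$
There are finitely many pivot directions, and each changes $x$. So for small $\epsilon$ every reduced cost is nonzero and has the sign given by (3). The optimal bases are therefore those of §3, and $\xi(z)$ is the unique maximizer.

The feasibility sets of the optimal bases are finitely many closed polyhedra that cover the orthant. Hence the full-dimensional ones cover it, and $\xi$ is continuous and Lipschitz.

*Step 2.* Attach to each node of a basis its edge toward the root, or its slack if it is a root. The variable attached to a node equals $\pm(\sum z_i-\sum b_k)$, summed over the subtree at that node, with the plus sign for a class. Hence $D_i$ depends only on the headcounts in the subtree at $i$. The coefficient of $z_i$ is the service or abandonment rate of the variable attached to $i$. This proves (i).

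*Step 3.* Let $u_i,v_k\ge0$ be dual variables for the problem in Step 1, and put $w_i=p_ie^{-u_i}$ and $y_k=\epsilon e^{v_k}$. The optimality conditions become
$$0<w_i\le p_i,\qquad y_k\ge\epsilon,\qquad y_{k(j)}\ge\mu_j^\epsilon w_{i(j)},\tag{9}$$
with $w_i=p_i$ if $q_i>0$, with $y_k=\epsilon$ if $(Ax)_k<b_k$, and with equality in the last relation if $x_j>0$.

For an optimal basis $F$, these equalities hold at its roots and edges. As $\epsilon\to0$, its dual solution converges to the prices of $F$, which are therefore feasible in (2). For $z\in C_F$, $x=\xi(z)$ and $\lambda=D(z)$, the waste vanishes and (4) gives $p\cdot(\lambda-Rx)=w\cdot\lambda-y\cdot b$. This proves (ii).

*Step 4.* Define $R^\epsilon$ and $D^\epsilon$ using the rates $\mu^\epsilon$. Consider the LP
$$\max\Big\{p\cdot R^\epsilon x+\epsilon\sum_k(b-Ax)_k:\ R^\epsilon x\le\lambda,\ Ax\le b,\ x\ge0\Big\}.$$
With $q=\Gamma^{-1}(\lambda-R^\epsilon x)$, its optimality conditions are again (9). Positivity of $w$ is no restriction: if $w_i\le0$, then no activity of class $i$ is tight, and $w_i$ can be raised to a small positive value.

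Thus the solutions of $D^\epsilon(z)=\lambda$ are exactly the points $Bx+\Gamma^{-1}(\lambda-R^\epsilon x)$ with $x$ optimal. They form a nonempty convex set. By Step 2 this set is finite, so it is a single point.

The inverse of $D^\epsilon$ is affine on finitely many closed polyhedra covering the orthant, with slopes bounded uniformly in small $\epsilon$. So $|z-z'|\le C|D^\epsilon(z)-D^\epsilon(z')|$. Letting $\epsilon\to0$ gives the same inequality for $D$. The points $(D^\epsilon)^{-1}(\lambda)$ are bounded, and any limit point solves $D(z)=\lambda$. This proves (iii). □

**Proof of Proposition 1.** Lemma 1 gives tightness, compact support and uniform integrability. In particular, $J^\kappa\to c\cdot b+T\int p\cdot\Gamma q\,d\nu$.

Let $g$ be continuous, and let $h$ be smooth with compact support. On any interval $[s,s+L]$, Dynkin's formula gives
$$\mathbb E\int_s^{s+L}g(\lambda(s))\,\nabla h(z(t))\cdot(\lambda(t)-d(t))\,dt=O(1+L/N).$$
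Average over consecutive intervals of length $L$. Let $\kappa\to\infty$, using the continuity of $\Lambda$ and bounded convergence, and then let $L\to\infty$. This gives $\int g(\lambda)\nabla h\cdot(\lambda-d)\,d\nu=0$.

Countable dense families of $g$ and $h$ yield (5), and compact support removes the restriction on $h$. Taking $h$ linear and using (4) gives (6). The waste is nonnegative because $x\in P(z)$ $\nu$-almost surely. The last assertion holds because the graph of $[\chi]$ is closed. □

**Proof of Proposition 2.** Take a limit $\nu$ along the subsequence. For almost every $\lambda\in D(O)$, we have $\int W_F\,d\nu_\lambda=0$, where $C_F$ is a strict cell containing $\zeta(\lambda)$. Strictness forces every nonbasic variable to vanish. So $\nu_\lambda$-almost surely, $z\in C_F$, $x=\xi(z)$, and
$$\lambda-d=-G\,(z-\zeta(\lambda)),$$
where $G$ is the Jacobian of $D$ on $C_F$.

The eigenvalues of $G$ are positive, so there is a symmetric matrix $Q$ with $QG+G^\top Q=I$. Applying (5) to $h=(z-\zeta(\lambda))^\top Q(z-\zeta(\lambda))$ gives $\int|z-\zeta(\lambda)|^2\,d\nu_\lambda=0$.

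Hence $\xi(z)\in[\chi](z)$ on a dense subset of $O$, and by closedness on all of $O$. So $\chi=\xi$ on the part of $O$ where $\chi$ is defined. Continuity of $\xi$ finishes the proof. □

**Proof of Theorem 2.** Here $x=\xi(z)$ $\nu$-almost surely. By (5), $\nu_\lambda$ is a stationary solution of the continuity equation for the Lipschitz field $\lambda-D(z)$, which we extend to $\mathbb R^m$. Solutions of that equation are transported by the flow, so $\nu_\lambda$ is invariant for $\dot z=\lambda-D(z)$.

It suffices to show that $\int p\cdot\Gamma q\,d\nu_\lambda\le\pi(\lambda,b)$. By Theorem 1(ii), this holds if $\nu_\lambda$ is the point mass at $\zeta(\lambda)$.

(a) On any cell, a class that is not a root has $D_i=\mu_iz_i$. If $i$ is a root, then $\mu_lw_l$ is constant over the classes $l$ of its tree, so $p_i\mu_i\le p_l\mu_l$ for all of them. Order the classes by decreasing index. Then $D_i$ depends only on $z_1,\dots,z_i$ throughout the orthant, and increases in $z_i$ with slope at least $\underline\mu$. By induction on $i$, every trajectory converges to $\zeta(\lambda)$.

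(b) Now $w_i$ is constant over the classes of each tree. By Step 2 above, the Lipschitz function $\Psi(z)=p\cdot(z-B\xi(z))$ has gradient $w$ on each cell. Along a trajectory, at almost every time, (4) and weak duality give
$$p\cdot\Gamma q=w\cdot\lambda-y\cdot b-\frac{d\Psi}{ds}\le\pi(\lambda,b)-\frac{d\Psi}{ds}.$$
Integrate over a unit of time and against $\nu_\lambda$.

(c) For $m=1$, $D$ is strictly increasing. For $m=2$, the field has divergence at most $-2\underline\mu$ almost everywhere in the orthant. So there is no periodic orbit there, because the enclosed area would shrink. A recurrent point of a planar flow is periodic or fixed, and $\nu_\lambda$-almost every point is recurrent. The only fixed point in the orthant is $\zeta(\lambda)$. □

**Proof of Theorem 3.** Put $g=a-1$. Let $S_L$ be the sum of $L$ independent variables, each equal to $0$ with probability $1/a$ and otherwise exponential with mean $1$.

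**Lemma 2.** *The following holds for all large $L$. Let $u:\mathbb R\to[-1,1]$ be measurable, with $u=-1$ on $(-\infty,-1]$. Suppose that on $[-1,s_1]$ a measurable function $Y$ satisfies*
$$|Y(s)-\mathbb Eu(s-S_L)-e^{-s}|\le\tfrac1{100},\qquad u(s)=-\operatorname{sign}Y(s)\ \text{ if }Y(s)\ne0.$$
*Then $Y\ge1/2$ on a subset of $[0,s_1]$ of measure at least $s_1/4-C_L$, where $C_L$ depends only on $a$ and $L$.*

Fix such an $L\ge2$.

*Step 1: The network.* The pools are $0,\dots,L$ and the classes are $0,\dots,L+1$. Pool $k$ serves class $k$ at rate $1$ and class $k+1$ at rate $a$. The penalties are
$$p_0=2a^L,\qquad p_i=4a^L\ \ (1\le i<L),\qquad p_L=3,\qquad p_{L+1}=1/a.$$
We define a staffing vector $b$ and a nominal rate vector $\lambda^*$. Set $b_0=2$, $\lambda_0^*=4$ and $v_0^*=1$. For $1\le i<L$, set
$$\lambda_i^*=(g+2)b_{i-1},\qquad b_i=\lambda_i^*+1,\qquad v_i^*=av_{i-1}^*+1.$$
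For a large constant $H$, to be chosen in Step 5, set
$$\lambda_L^*=H,\qquad b_L=H-av_{L-1}^*,\qquad\lambda_{L+1}^*=(g+2)b_L,\qquad v_L^*=0.$$
Let $O$ be the open set on which $z_i<\lambda_i^*+1$ for all $i$, $z_0>b_0$, and $z_i>b_{i-1}$ for all $i\ge1$.

Let $\Lambda$ be uniform on $[0,K]^{L+2}$. Take $K$ so large that the cube contains $D(O)$ and $K>(1+a)\max_kb_k$.

*Step 2: The max-product rule on $O$.* Put $\Theta(z)=\sum_{i=1}^L(z_i-b_i)$ and
$$v_0=\min(\Theta^+,2),\qquad v_i=v_{i-1}+b_i-z_i\quad(1\le i\le L).\tag{10}$$
Thus $v_L=v_0-\Theta$. On $O$ we have $0<v_i<b_i$ for $1\le i<L$, and $v_L<b_L$.

Consider the allocation in which pool $k$ gives $v_k^+$ agents to class $k+1$ and all its other agents to class $k$. It is feasible. The classes $1,\dots,L-1$ have no queue, and class $L$ has queue $v_L^-$. It is the basic solution for one of three forests.

| Cell | Range | Activities omitted | Roots | $\theta$ |
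|---|---|---|---|---|
| I | $\Theta\le0$ | pool $0$ to class $1$ | classes $0$, $L+1$ | 1 |
| II | $0\le\Theta\le2$ | pool $L$ to class $L+1$ | classes $0$, $L+1$ | 2 |
| III | $\Theta\ge2$ | pool $0$ to class $0$; pool $L$ to class $L+1$ | classes $0$, $L$, $L+1$ | 3 |

In each case the prices are
$$w_0=p_0,\quad w_{L+1}=p_{L+1},\quad y_0=\max(2,\theta)a^L,\quad w_i=y_i=\theta a^{L-i}\ \ (1\le i\le L).$$
They satisfy the strict inequalities of §4.1, so (9) holds for small $\epsilon$. Thus the allocation is $\xi(z)$, and $O$ is covered by strict cells. Place cell II first in the order of cells.

Put $z_i^*=\lambda_i^*-gv_{i-1}^*$ for $i\ge1$, and $z_0^*=4$. Then $z^*\in O$, $\Theta(z^*)=1$, $v_i(z^*)=v_i^*$ and $D(z^*)=\lambda^*$. Hence $F(\lambda)$ is cell II for $\lambda$ near $\lambda^*$.

*Step 3: Staffing.* Let $c=T\,\mathbb Ey(\Lambda)$, where $y(\lambda)$ is the vector of pool prices of $F(\lambda)$. Then $c>0$. Since $-y(\lambda)$ is a subgradient of $\pi(\lambda,\cdot)$ at $b$, the vector $b$ minimizes $\varphi$.

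It is the only minimizer. Otherwise, by convexity, there is another minimizer $b'$ arbitrarily close to $b$. For some $i\le L$, the capacity $b_i+ab_{i-1}$ differs from that of $b'$, where $b_{-1}=0$. When only class $i$ arrives, $\pi=p_i(\lambda_i-b_i-ab_{i-1})^+$. If $\lambda_i$ is the average of the two capacities, the midpoint convexity inequality between $b$ and $b'$ is strict. By continuity it is strict with positive probability, which is a contradiction.

By Proposition 1, any other limiting staffing vector is asymptotically suboptimal. So suppose that the staffing vector is $b$, that the controls follow $\chi$, and that $J^\kappa\to\varphi(b)$ along a subsequence. Proposition 2 gives $[\chi]=\{\xi\}$ on $O$. We derive a contradiction.

*Step 4: The state stays in $O$.* Fix a small $\beta>0$, and work on the event $\mathcal G\cap\{|\Lambda-\lambda^*|\le\beta\}$. Write $x^{(i)}$ for the level of the activity in which pool $i-1$ serves class $i$, with $x^{(0)}=0$.

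Under any control, $d_i=z_i+gx^{(i)}$. By Lemma 1 and integration by parts, $\sup_s|\int_0^se^{t-s}dM(t)|\to0$. So (1) gives, uniformly in $s$,
$$z_i(s)=\int_0^se^{t-s}\big(\lambda_i^*-gx^{(i)}(t)\big)\,dt+O(\beta).\tag{11}$$
For $i\ge1$, we have $0\le x^{(i)}\le b_{i-1}+o(1)$ and $\lambda_i^*-gb_{i-1}\ge2b_{i-1}$. Also $2(1-e^{-1})>1.2$. Hence $z(s)$ lies in a fixed compact subset of $O$ for all $s\ge1$.

After discarding an event of vanishing probability, we therefore have $|x(s)-\xi(z(s))|\le\beta$ for all $s\ge1$.

*Step 5: Reduction to a delayed relay.* Put $u(s)=v_0(z(s))-1$ for $1\le s\le\kappa T$, and $u=-1$ elsewhere. Define $V_0=u$ and
$$V_i(s)=V_{i-1}(s)+g\int_0^\infty e^{-t}V_{i-1}(s-t)\,dt.$$
Then $V_L(s)=a^L\,\mathbb Eu(s-S_L)$, where the expectation is over $S_L$ only.

For $s\ge1$ let $r_i(s)=v_i(z(s))-v_i^*-V_i(s)$, so that $r_0=0$. From (10) and (11), for $1\le i\le L$,
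$$r_i(s)=r_{i-1}(s)+g\int_1^se^{t-s}r_{i-1}(t)\,dt+z_i^*e^{-s}+O(e^{-s}+\beta).$$
The constants in this step depend on $a$ and $L$ but not on $H$. We have $z_i^*=O(1)$ for $i<L$, and $z_L^*=H+O(1)$. By induction,
$$r_L(s)=He^{-s}+O(e^{-s/2}+\beta).$$
With $Y(s)=a^{-L}v_L(z(s))$ and $s_0=\log(H/a^L)$, this reads
$$Y(s)=\mathbb Eu(s-S_L)+e^{s_0-s}+O(e^{-s/2}+\beta).\tag{12}$$

By (10), $v_L>0$ forces $v_0=0$, and $v_L<0$ forces $v_0=2$. So $u=-\operatorname{sign}Y$ whenever $Y\neq0$.

Choose $H$ large and then $\beta$ small, so that the error in (12) is at most $1/100$ for $s\ge s_0/2$. We can also ensure that $Y>0$ on $[1,s_0-1]$. Indeed, the term $e^{s_0-s}$ is at least $e^{s_0/2}$ for $s\le s_0/2$, and at least $e$ for $s\le s_0-1$. Lemma 2 now applies, with the origin moved to $s_0$.

*Step 6: The loss.* By Lemma 2, during a fraction $1/4-o(1)$ of the period we have $x^{(L+1)}\ge a^L/2-\beta$. In cell II this activity has dual slack $y_L-aw_{L+1}=1$, so the waste is at least $x^{(L+1)}$. Since $\mathbb P(|\Lambda-\lambda^*|\le\beta)>0$, every limit $\nu$ along the subsequence has $\int W_{F(\lambda)}\,d\nu>0$. By Proposition 1, this contradicts $J^\kappa\to\varphi(b)$. □

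**Proof of Theorem 4.** Since $J^\kappa$ is bounded, we may assume $\ell^7\sigma^2<1$. Put
$$\eta=\ell^2\sigma,\qquad\Delta=\ell^4\sigma,\qquad\rho(s)=\min\{1,\operatorname{dist}(\lambda(s),\mathcal H)\}.$$
Thus $\delta=\ell\eta$ and $\Delta=\ell\delta$.

Shrink $\mathcal G$ so that on it no service lasts longer than $\ell^2$, and $\lambda$ oscillates by at most $C\ell(h/\kappa)^\alpha$ on every interval of length $h\ge1$. Union bounds show that still $\mathbb P(\mathcal G^c)\le Cf(\kappa)^{-2}$; for the second property, apply (7) at integer times and dyadic lengths. Steps 1–3 take place on $\mathcal G$.

Fix $s\ge7\ell^2$, put $z^\circ=\zeta(\lambda(s))$, and let $I_k=[s-k\ell^2,s]$. On $I_6$, the differences $\lambda-\lambda(s)$ and $\bar z-z^\circ$ and all martingale increments are $O(\eta)$. Hence on $I_6$,
$$|\tilde z-z^\circ|\le C\delta,\qquad\tilde z_i\text{ lies between }z_i\text{ and }z_i^\circ.$$

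We use the following comparison. Suppose that $dY=(-\theta Y+O(h))\,dt+dM'$ on a subinterval of $I_6$, where $\theta(t)\in[\underline\mu,\bar\mu]$ and $M'$ has increments $O(\eta)$. Subtracting $M'$ and solving the resulting equation gives
$$|Y(t)|\le|Y(t_0)|e^{-\underline\mu(t-t_0)}+C(h+\eta).\tag{13}$$
The one-sided version holds as well. A bounded initial term is $O(\eta)$ after time $\ell^2/m$.

*Step 1: Shortfalls are controlled by excesses.* Put
$$\omega=\frac1N+\max_j\big(x_j-\xi_j(\tilde z)\big)^+,\qquad e=z-\tilde z.$$
If $x_j\le\xi_j(\tilde z)-1/N$, then pool $k(j)$ is full or class $i(j)$ has no queue. Summing over the activities of that pool or class gives, for every $j$,
$$-\omega\le\xi_j(\tilde z)-x_j\le n\omega+e_{i(j)}^-.\tag{14}$$
The last term can be dropped if $q_{i(j)}>0$.

Let $\tilde q=\tilde z-B\xi(\tilde z)$. The numbers $q_i-\tilde q_i$ and $x_j-\xi_j(\tilde z)$, for $i(j)=i$, sum to $e_i$. Each has the sign of $e_i$, up to $O(\omega)$. If $e_i\ge0$ or $q_i>0$, this is because the activity terms are $O(\omega)$. Otherwise it is because $q_i-\tilde q_i\le0$ and the activity terms are at most $\omega$. Therefore
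$$d_i=D_i(\tilde z)+\theta_ie_i+O(\omega),\qquad\theta_i\in[\underline\mu,\bar\mu].\tag{15}$$

*Step 2: A coarse bound.* On $I_6$, no service start takes $x_j$ above $\xi_j(z^\circ)+C\delta$. Between starts, $x_j$ has drift $-\mu_jx_j$. Apply the one-sided form of (13) to the excess over this level, from the last start or from the beginning of $I_6$. It gives $\omega\le C\delta$ on $I_5$.

Then (15) gives $d_i-\lambda_i=\theta_i(z_i-z_i^\circ)+O(\delta)$. By (13) and (14),
$$|z-z^\circ|+|x-\xi(z^\circ)|+|d-\lambda|\le C\delta\quad\text{on }I_4.\tag{16}$$

*Step 3: A fine bound.* Suppose that $\rho=\rho(s)\ge\Delta$. The cell of $F(\lambda(s))$ contains a ball of radius $c_0\rho$ about $z^\circ$. This ball contains $\tilde z$ on $I_6$ and $z$ on $I_4$. Each $\xi_j$ is affine and nonnegative on it, so there are two cases.

In the first case, $\xi_j$ vanishes on the ball. Then no service starts in activity $j$ during $I_6$, so $x_j=0$ on $I_4$.

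In the second case, $\xi_j(z^\circ)\ge c_0\rho$, and (16) gives $x_j\ge c_0\rho$ on $I_4$. For $t\in I_3$, the last start in activity $j$ occurred at a time $t-h$ with $h\le\ell^2$. At that time $x_j\le\xi_j(\tilde z)$. Hence
$$x_j(t)-\xi_j(\tilde z(t))\le-c_0\rho h+C\psi(h)+C|\tilde z(t)-\tilde z(t-h)|.\tag{17}$$
By (1) and (16), $|z(t)-z(t-h)|\le C\delta h+C\psi(h)$. The increment of $\tilde z$ exceeds this bound by at most $C\eta$. Also $\delta\le\rho/\ell$, and
$$\sup_{h\ge0}\{-c_0\rho h+C\psi(h)\}\le\frac{C\ell}{N\rho}\le C\eta.$$
So $\omega\le C\eta$ on $I_3$.

Order the classes so that the Jacobian $G$ of $D$ on this cell is lower triangular. On $I_3$, (15) becomes
$$d_i-\lambda_i=G_{ii}(\tilde z_i-z_i^\circ)+\theta_i(z_i-\tilde z_i)+\sum_{l<i}G_{il}(\tilde z_l-z_l^\circ)+O(\eta).$$
The first two terms have the same sign. Their sum is $\theta_i'(z_i-z_i^\circ)$ with $\theta_i'\in[\underline\mu,\bar\mu]$. Also $|\tilde z_l-z_l^\circ|\le|z_l-z_l^\circ|$. Applying (13) to one class after another gives $|z-z^\circ|\le C\eta$ on $I_2$.

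Thus $\tilde z=z$ on $I_2$. Repeat (17) at $t=s$, now without the extra term $C\eta$, and use (14):
$$|x(s)-\xi(z(s))|\le\frac{C\ell}{N\rho(s)}.\tag{18}$$

*Step 4: The waste.* Apply (4) at each time with the prices $(w(s),y(s))$ of $F(\lambda(s))$. Its first term is $\pi(\lambda(s),b)$. The interval $[0,7\ell^2]$, the event $\mathcal G^c$ and the rounding of the staffing vector contribute $O(\ell^2\sigma^2)$ to $J^\kappa-\varphi(b)$. For $\mathcal G^c$, use Lemma 1 and the Cauchy–Schwarz inequality.

The waste is affine and vanishes on the graph of $\xi$ over its cell. By (16) and (18), on $\mathcal G$ it is always $O(\delta)$, and it is $O(\ell/(N\rho))$ when $\rho\ge\Delta$. By (8), its contribution is at most
$$C\delta\Delta+\frac{C\ell}{N}\big(1+\log^+(1/\Delta)\big)\le C\ell^7\sigma^2.$$

*Step 5: The storage term.* It remains to bound $\int w\cdot(d-\lambda)\,ds$ over $[7\ell^2,\kappa T]$ on $\mathcal G$. For a subinterval $I$ of length $h\ge1$, (1) and (16) give
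$$\Big|\int_I(d-\lambda)\,ds\Big|\le C\delta+C\ell(h/\kappa)^\alpha+C\psi(h)\le C\delta\sqrt h.\tag{19}$$

Bisect $[7\ell^2,\kappa T]$ repeatedly until the pieces have length in $[1,2)$. There are $O(\ell)$ levels. Let $w^{(k)}(s)$ be the value of $w$ at the left endpoint of the level $k$ piece containing $s$.

The difference $w^{(k+1)}-w^{(k)}$ is bounded, and is constant on each half of a level $k$ piece. If that piece has length $h$, the difference vanishes on it unless $\lambda$ meets $\mathcal H$ there. In that case $\operatorname{dist}(\lambda,\mathcal H)\le C\ell\sigma\sqrt h$ on the whole piece. By (8), the expected number of such pieces is at most $C\kappa\ell\sigma/\sqrt h$. By (19), each level therefore contributes at most $C\kappa\ell\sigma\delta$ in expectation.

The difference between $w$ and its finest approximation is nonzero on a set of expected length at most $C\kappa\ell\sigma$. By (16), it too contributes at most $C\kappa\ell\sigma\delta$. Finally, $w^{(0)}$ is constant, so by (1) it contributes at most $C+C\psi(\kappa T)\le C\kappa\ell\sigma^2$.

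Summing and dividing by $\kappa$ gives $O(\ell^5\sigma^2)$. Since $\sigma^2\le2(N^{-1}+\kappa^{-2\alpha})$, the theorem follows. □

**Proof of Proposition 3.** Use the prices of $F(\lambda(s))$, computed for $b$. If $\lambda\notin\mathcal H$, all basic variables are positive at $\zeta(\lambda)$, because $b>0$. So the dual solution of (2) is unique, and $\pi(\lambda,\cdot)$ has gradient $-y$ at $b$. By (8) and the optimality of $b$,
$$c=\mathbb E\int_0^Ty\,dt,\qquad\varphi(b)=\mathbb E\int_0^Tw\cdot\Lambda\,dt.$$
For any staffing vector and control, dual feasibility gives $p\cdot\Gamma q\ge w\cdot d-y\cdot b^\kappa/N$. Hence
$$J^\kappa\ge\varphi(b)+\frac1\kappa\,\mathbb E\int_0^{\kappa T}w\cdot(d-\lambda)\,ds.$$
Condition on $\Lambda$. By (1) and Lemma 1, each interval on which $w$ is constant contributes $O(1)$ to the last integral in conditional expectation. The expected number of such intervals is finite. □

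**Proof of Proposition 4.** The optimal prices are $w=(1,1)$ and $y=1$, so the waste is $q_1+1-x_1-x_2$. If the plan gives $Nx_1^\circ$ agents to class 1, the waste is at least $|z_1-x_1^\circ|-1/N$.

Every class 1 caller leaves at rate $1$, whether served or waiting. Given $\Lambda$ and the arrivals up to time $s\ge2$, the plan is fixed, while $Nz_1(s)$ is a sum of independent Bernoulli variables. With probability tending to one, the arrivals in $[s-2,s-1]$ make its conditional variance at least $c_0N$. The Berry–Esseen theorem then gives $\mathbb E|z_1(s)-x_1^\circ(s)|\ge c_0N^{-1/2}$.

Now integrate (4), and use $\mathbb E\int_0^{\kappa T}w\cdot(d-\lambda)\,ds=-w\cdot\mathbb Ez(\kappa T)\ge-C$. □

## Appendix B. Proofs of Auxiliary Results

**Proof of Lemma 1.** Given $\Lambda$, each headcount is dominated by an initially empty infinite-server queue with arrival rate $KN$ and service rate $\underline\mu$. This gives the moment bound. The dominating queue has $O(f(\kappa))$ expected arrivals. Poisson tail bounds at the arrival times give $\mathbb P(\sup|z|>C)\le Cf(\kappa)e^{-N}\le f(\kappa)^{-2}$ for a suitable $C$.

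Until $|z|$ exceeds $C$, all intensities are $O(N)$. Bernstein's inequality for counting process martingales bounds an increment over length $h$ by $C\psi(h)$, except with probability $f(\kappa)^{-4}$. Take a union bound over the $O(f(\kappa)^2)$ intervals with endpoints on the grid of mesh $1/N$. Monotonicity of the counting processes and their compensators extends the bound to all intervals. □

**Proof of Lemma 2.** We use the theorem of Prokhorov (1952): standardized sums of i.i.d. variables with finite variance and a nonzero absolutely continuous component converge to the standard normal law in total variation.

Measure time in units of the standard deviation of $S_L$, and let $\tau$ be the mean of $S_L$ in these units. Both the unit and $\tau$ tend to infinity with $L$. Let a bar denote convolution with the standard normal density, and let $\Phi$ be the normal distribution function. For large $L$, we have $u=-1$ on $(-\infty,-1/4]$ and
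$$|Y(t)-\bar u(t-\tau)|\le\tfrac1{50}\qquad\text{for }t\ge\tfrac14\tag{20}$$
within the given interval.

Call $t_0$ an *up-switch* if $u=-1$ on $[t_0-2\tau/3,\,t_0-1/4]$ and $u=1$ on $[t_0+1/4,\,t_0+2\tau/3]$. Define down-switches with the signs reversed. By (20), $Y<0$ on $[1/4,2\tau/3]$. So $0$ is an up-switch.

Take any up-switch $t_0\ge0$ for which $t_0+1.8\tau$ lies in the given interval, and move the origin to it. For $t\in[2\tau/3,0.9\tau]$, we have $\bar u(t-\tau)=-1+o(1)$ as $L\to\infty$. So $u=1$ on all of $[1/4,0.9\tau]$.

Let $U$ equal $u$ on $[-1/4,1/4]$ and the sign function elsewhere. Then $U=u$ on $[-2\tau/3,0.9\tau]$. For large $L$, (20) gives
$$|Y(t)-\bar U(t-\tau)|\le\tfrac1{20}\qquad\text{for }t\in[\tau/2,\,1.8\tau].\tag{21}$$
Next,
$$2\Phi(t-\tfrac14)-1\le\bar U(t)\le2\Phi(t+\tfrac14)-1.$$
So $\bar U$ has a zero $t'\in[-1/4,1/4]$, and $\bar U(t)\operatorname{sign}t>0.19$ for $|t|\ge1/2$. The function $U$ differs from the sign function by at most $1$ in $L^1$ norm. Hence, for $|t|\le1/2$,
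$$\bar U'(t)\ge2\Phi'(\tfrac12)-\max|\Phi''|>0.46.$$
It follows that whenever $|t-t'|\ge1/4$, the value $\bar U(t)$ has the sign of $t-t'$ and modulus at least $0.11$.

By (21), $u=1$ on $[1/4,\,\tau+t'-1/4]$ and $u=-1$ on $[\tau+t'+1/4,\,1.8\tau]$. Thus $\tau+t'$ is a down-switch. Moreover, $Y\ge1/2$ on $[1.2\tau,1.8\tau]$.

The argument is symmetric for down-switches. So up-switches recur at spacings within $1/2$ of $2\tau$, and each yields an interval of length $0.6\tau$ on which $Y\ge1/2$. These intervals are disjoint, and $0.6\tau/(2\tau+1/2)\ge1/4$ for large $L$. □
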